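\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\kkk}{\mathbf{k}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}

\title{The price of continuity and linearity\\for leading strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vovk showed that the continuous limited-memory strategies for on-line quadratic-loss regression have a leading strategy: the excess loss of each of them is asymptotically its squared distance from the leader's predictions. We prove that the leader cannot itself be continuous. It must jump by half the length of the prediction interval, and such jumps suffice. For reproducing kernel Hilbert spaces, Vovk's identity holds with an error of order $N^{1/2}$ after $N$ rounds. Allowing arbitrary real predictions, we show that the optimal order is $N^{2/3}$ for continuous strategies and $N^{3/4}$ for strategies linear in the observations. If the identity is required only at a known final round, the optimal order for linear strategies is $N^{2/3}\ln^{1/3}N$.
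\end{abstract}

\section{Introduction}

Let $\FFF$ be a class of prediction strategies. A master strategy for $\FFF$ loses little more than any member of $\FFF$ of moderate norm. A leading strategy, introduced by Vovk \cite{leading}, turns this inequality into an approximate identity: the loss of such a member equals the loss of the leader plus the cumulative divergence between their predictions. We call the error in this identity the \emph{defect}. Using defensive forecasting, Vovk obtained a defect of order $N^{1/2}$ for reproducing kernel Hilbert spaces (RKHS). He left open whether the other standard techniques, such as gradient descent and the aggregating algorithms, can also produce leading strategies.

In their usual forms these techniques give predictions that depend continuously on the data. Gradient descent and kernel ridge regression with preset parameters are also linear in the observations. Neither property harms the rate $N^{1/2}$ for master strategies \cite{CLW}. We determine how far Vovk's results can be strengthened by requiring either property of the leader. The table gives the optimal order of the defect for observations in $[-1,1]$, in the worst case over the benchmark RKHS (the precise classes are defined below).
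\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Strategies & All rounds $n\le N$ & Round $N$ only\\
\hline
arbitrary \cite{leading} & $N^{1/2}$ & $N^{1/2}$\\
continuous, predicting in $[-1,1]$ & $N$ & $N$\\
continuous, predicting in $\R$ & $N^{2/3}$ & $N^{1/2}$\\
linear, predicting in $\R$ & $N^{3/4}$ & $N^{2/3}\ln^{1/3}N$\\
\hline
\end{tabular}
\end{center}
Every entry is both a lower and an upper bound, to within absolute constants.

Continuous strategies are treated in \S\ref{sec:continuous}, which opens with the asymptotic result on jumps. Linear strategies are the subject of \S\ref{sec:linear}, where we also show that a polynomial strategy needs degree of order at least $N^{1/4}$ to match Vovk's bound. In \S\ref{sec:other} we consider other loss functions and randomization, and discuss earlier work. All proofs are in \S\ref{sec:proofs}, and \S\ref{sec:conclusion} lists what remains open.

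The lower bounds for continuous strategies rest on connectedness. For linear strategies the obstacle is that what has been learned must be stored, and the squared norm of the stored state appears in the defect. Our linear strategies erase their state from time to time, and a determinant argument shows that the logarithmic cost of erasing it almost completely cannot be avoided.

\section{Continuous strategies for quadratic-loss regression}
\label{sec:continuous}

We use the protocol of \cite{leading}.

\medskip
\noindent FOR $n=1,2,\dots$:\\
\hspace*{2em}Reality reveals side information $x_n\in\mathbf{X}$.\\
\hspace*{2em}Predictor chooses a prediction $\mu_n\in\mathbf{P}$.\\
\hspace*{2em}Reality reveals an observation $y_n\in\mathbf{Y}$.\\
END FOR.
\medskip

\noindent Here $\mathbf{X}$ is a non-empty topological space and, until \S\ref{sec:other}, $\mathbf{Y}=[-1,1]\subseteq\mathbf{P}\subseteq\R$. A strategy is a function of the \emph{situation} $s_n=(x_1,y_1,\dots,y_{n-1},x_n)$. It is \emph{continuous} if it is continuous in $s_n$ for each $n$; no uniformity in $n$ is required. It has \emph{limited memory} if, for some $k$ and all $n>k$, it is a fixed function of $(x_{n-k},y_{n-k},\dots,y_{n-1},x_n)$.

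Write $r_n:=y_n-\mu_n$. The defect with respect to a real-valued strategy $F$, with predictions $\phi_n:=F(s_n)$, is
\begin{align}
\Delta_N(F)&:=\sum_{n=1}^N(y_n-\mu_n)^2+\sum_{n=1}^N(\mu_n-\phi_n)^2-\sum_{n=1}^N(y_n-\phi_n)^2\notag\\
&\phantom{:}=2\sum_{n=1}^N(\phi_n-\mu_n)r_n.\label{eq:defect}
\end{align}
The letters $c$ and $C$, and the constants in $O(\cdot)$, are positive and absolute unless we say otherwise.

\subsection*{Asymptotic result}

Proposition 1 of \cite{leading} says that, for $\mathbf{P}=[-1,1]$ and compact metric $\mathbf{X}$, Predictor can guarantee
\begin{equation}\label{eq:asymptotic}
\Delta_N(F)/N\to0\quad\text{for every continuous limited-memory strategy }F.
\end{equation}
The oscillation of a function $h$ at a point is the infimum of $\sup_Uh-\inf_Uh$ over the neighbourhoods $U$ of that point. Say that a strategy has \emph{jumps at most $J$} if, for every $n\ge2$ and every fixed $s_{n-1}$, the function $(y_{n-1},x_n)\mapsto\mu_n$ has oscillation at most $J$ everywhere. Continuous strategies have jumps at most $0$.

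\begin{theorem}\label{thm:jumps}
Let $\mathbf{P}=[-1,1]$ and let $\mathbf{X}$ be a compact metric space. A strategy with jumps at most $J$ that guarantees \eqref{eq:asymptotic} exists if and only if $J\ge1$.

Moreover, for each $J\in[0,1)$ there is a smooth $f:[-1,1]\to[-1,1]$ with the following property. Let $F(s_1):=0$ and $F(s_n):=f(y_{n-1})$ for $n\ge2$. Every strategy with jumps at most $J$ has a play on which, for all $N$,
\begin{equation}\label{eq:linear-defect}
\max\bigl(|\Delta_N(0)|,|\Delta_N(F)|\bigr)\ge\frac{(1-J)^2}{56}N-1.
\end{equation}
\end{theorem}

Thus two benchmark strategies, neither of which uses side information, defeat every continuous candidate for the role of leader.

\subsection*{Optimal rates for reproducing kernel Hilbert spaces}

Let $\FFF$ be an RKHS of real-valued strategies, so that $F(s)=\langle F,\kkk_s\rangle$ for some vectors $\kkk_s\in\FFF$. We call $\FFF$ \emph{normalized} if $\|\kkk_s\|\le1$ for all $s$, and \emph{continuous} if $s\mapsto\kkk_s$ is continuous. Put
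\[
A_N:=\sum_{n=1}^Nr_n\kkk_{s_n},\qquad B_N:=\sum_{n=1}^N\mu_nr_n.
\]
By \eqref{eq:defect}, the \emph{final defect} and the \emph{running defect} over the unit ball are
\[
\Delta_N(\FFF):=\sup_{\|F\|\le1}|\Delta_N(F)|=2\|A_N\|+2|B_N|,
\qquad
\Delta^*_N(\FFF):=\max_{n\le N}\Delta_n(\FFF).
\]
Proposition 2 of \cite{leading} gives $\Delta_N^*(\FFF)\le4\sqrt{2N}$ for normalized $\FFF$. This order is optimal: if the $\kkk_{s_n}$ are orthonormal and Reality makes $|r_n|\ge1$, then $\|A_N\|\ge\sqrt N$.

That proposition is stated for $\mathbf{P}=\R$. A master strategy gains nothing by predicting outside $[-1,1]$, but for a continuous leading strategy this freedom is decisive.

\begin{theorem}\label{thm:continuous}
Let $\mathbf{P}=\R\cap[-M,M]$, where $M\in[1,\infty]$.
\begin{enumerate}
\item[(a)] There is a one-dimensional normalized continuous RKHS $\FFF$ such that every continuous strategy has a play on which
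\[
\Delta_N^*(\FFF)\ge c\,(N^{2/3}+N/M)\quad\text{for all }N\ge2.
\]
\item[(b)] For every normalized continuous RKHS $\FFF$, some continuous strategy guarantees $\Delta_N^*(\FFF)\le C(N^{2/3}+N/M)$ for all $N$. If $M=\infty$, then for each $N$ some continuous strategy guarantees $\Delta_N(\FFF)\le C\sqrt N$.
\end{enumerate}
\end{theorem}

\begin{remark}
It is essential that the defect is bounded on both sides. Gradient descent, $\mu_n:=\eta\langle A_{n-1},\kkk_{s_n}\rangle$, satisfies $\eta\|A_N\|^2\le2B_N+\eta\sum r_n^2$, and so $\Delta_N(F)\le\|F\|^2/\eta+\eta\sum r_n^2$. It can therefore ensure that straying from its predictions costs at least about the squared distance. The difficulty is to ensure, at the same time, that straying costs no more.
\end{remark}

\section{Predictions linear in the observations}
\label{sec:linear}

In this section $\mathbf{P}=\R$ and $\FFF$ is \emph{Markov}: it is an RKHS of functions on $\mathbf{X}$, with $\phi_n=F(x_n)$ and $\kkk_{s_n}=\kkk_{x_n}$. The basic example is $\FFF=\ell_2$ on $\mathbf{X}=\{1,2,\dots\}$.

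A strategy is \emph{linear} if $\mu_n=\sum_{i<n}T_{ni}y_i$, where the $T_{ni}$ are arbitrary (possibly discontinuous) functions of $x_1,\dots,x_n$. More generally, it has \emph{degree at most $D$}, where $D\ge1$, if for all fixed $x_1,\dots,x_n$ the prediction $\mu_n$ agrees on $\{-1,1\}^{n-1}$ with a polynomial of degree at most $D$ in $y_1,\dots,y_{n-1}$. All lower bounds in this section use only the observations $\pm1$ and a periodic sequence $x_n$ that may be announced in advance.

\begin{theorem}\label{thm:running}
\begin{enumerate}
\item[(a)] For every $N$, every strategy of degree at most $D$ has a play with $\Delta_N^*(\ell_2)\ge N^{3/4}/(8D)$.
\item[(b)] For every normalized Markov RKHS $\FFF$, some linear strategy guarantees $\Delta_N^*(\FFF)\le CN^{3/4}$ for all $N$.
\end{enumerate}
\end{theorem}

The proof of (a) also applies to much smaller spaces.

\begin{corollary}\label{cor:spaces}
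Fix $D$ and a Markov RKHS $\FFF$. Let $\delta_N$ be the infimum, over strategies of degree at most $D$, of the worst-case value of $\Delta_N^*(\FFF)$. If $\FFF$ is infinite-dimensional, then $\delta_N/\sqrt N\to\infty$. If $\FFF$ is the Sobolev space $W^{m,2}([0,1]^k)$ with integer $m>k/2$, then $\delta_N\ge c_{m,k}N^{(m+k)/(2m+k)}/D$.
\end{corollary}

A known horizon changes the exponent for linear strategies, as it did for continuous ones, but it no longer restores the rate $N^{1/2}$.

\begin{theorem}\label{thm:final}
Let $N$ be sufficiently large.
\begin{enumerate}
\item[(a)] Every linear strategy has a play with $\Delta_N(\ell_2)\ge cN^{2/3}\ln^{1/3}N$.
\item[(b)] For every normalized Markov RKHS $\FFF$, some linear strategy, depending on $N$, guarantees $\Delta_N(\FFF)\le CN^{2/3}\ln^{1/3}N$.
\end{enumerate}
\end{theorem}

\section{Other losses, stochastic side information, and calibration}
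\label{sec:other}

The play behind \eqref{eq:linear-defect} uses finely tuned real observations against a deterministic Predictor. The obstruction survives with binary observations and other loss functions, and a quantitative form of it survives randomization.

Let $\mathbf{X}=\mathbf{P}=[0,1]$ and $\{0,1\}\subseteq\mathbf{Y}\subseteq[0,1]$. The expressions bounded in Theorems 1 and 2 of \cite{leading} are, as their proofs show, of the form
\[
\Delta_N^{\psi}(F)=\sum_{n=1}^N\bigl(\psi(\phi_n)-\psi(\mu_n)\bigr)r_n
\]
with $\psi:[0,1]\to\R$ strictly increasing. For the Bregman divergence of $\Psi$ we have $\psi=\Psi'$, and for a real-valued strictly proper scoring rule $\lambda$ we have $\psi(\mu)=\lambda(0,\mu)-\lambda(1,\mu)$. We now think of Predictor as choosing a rule $h_n:[0,1]\to[0,1]$ before seeing $x_n$, and then predicting $\mu_n=h_n(x_n)$.

\begin{proposition}\label{prop:other}
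Let $F_0(s_n):=1/2$ and $F_1(s_n):=x_n$. For every strictly increasing $\psi:[0,1]\to\R$ there is $c_\psi>0$ such that Reality can achieve the following with $y_n\in\{0,1\}$, for all $N$.
\begin{enumerate}
\item[(a)] If all $h_n$ are continuous, $\max_i|\Delta_N^\psi(F_i)|\ge c_\psi N$.
\item[(b)] If the $h_n$ are random and $\kappa$-Lipschitz, $\kappa\ge1$, and each $x_n$ is uniformly distributed independently of $h_n$ and the past, $\E\max_i|\Delta_N^\psi(F_i)|\ge c_\psi N/(4\kappa)$.
\end{enumerate}
\end{proposition}

In (b) Reality sees $\mu_n$, as the protocol allows, but need not know $h_n$. So a defect of order $\sqrt N$ requires Lipschitz constants of order at least $\sqrt N$.

\subsection*{Calibration and linear filtering}

Bounds on $A_N$ and $B_N$ are weak forms of resolution and calibration, now often called multiaccuracy and self-orthogonality. Gopalan et al.\ \cite{lossOI} connect conditions of this kind with Pythagorean identities in the batch setting. The closest recent on-line work is that of Noarov and Roth \cite{NR}, who bound both quantities in terms of $(\sum r_n^2)^{1/2}$. Like defensive forecasting in general \cite{VTS}, their method finds a root on each round, and the root can jump; Proposition \ref{prop:other} shows that this cannot be avoided. Angelopoulos, Jordan and Tibshirani \cite{AJT} show that gradient descent with a constant step makes $A_N/N$ small, which is one of the two conditions.

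Earlier lower bounds apply to all forecasters and accordingly stop at $\sqrt N$. Vovk \cite{nonasymptotic} proved that his Hilbert-space calibration inequality is tight. Ji and Gu \cite{JG} proved a lower bound of order $\sqrt N$ for smooth calibration, valid for randomized forecasters. We know of no earlier bounds for continuous or linear leading strategies.

Continuity usually enters this subject as a condition on the tests: a deterministic forecaster cannot pass all discontinuous calibration tests \cite{Oakes}, but can pass the continuous ones by computing fixed points \cite{KF,VTS,FH}. Theorem \ref{thm:jumps} says that continuity cannot be had on both sides. Its proof traps Predictor between two acceptable answers, an idea familiar as Buridan's principle \cite{Lamport}. The extra work is needed because Predictor can offset such rounds by losing on purpose, and Theorem \ref{thm:continuous} measures how well this can be done.

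Linear estimators are minimax over ellipsoids to within a constant factor \cite{DLM}, in contrast with Theorems \ref{thm:running} and \ref{thm:final}. Our linear strategy borrows two tools. One is on-line principal component analysis, due to Boutsidis et al.\ \cite{BGKL} and Karnin and Liberty \cite{KL}. The other is an energy identity of the kind used in adaptive filtering \cite{HSK}. The determinant argument for Theorem \ref{thm:final}(a) is in the spirit of Bode's sensitivity integral \cite{Bode}.

\section{Proofs}
\label{sec:proofs}

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm. In the upper bounds on $\Delta_N^*$ we may assume that $N$ is known. Indeed, our constructions use only the vectors $\kkk_{s_n}$ and the observations, so they can be restarted on the blocks $2^j\le n<2^{j+1}$. This preserves continuity and linearity, the contributions of the blocks to $A_n$ and $B_n$ add up, and their bounds form geometric series.

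\subsection*{Proof of the lower bounds in Theorems \ref{thm:jumps} and \ref{thm:continuous}}

Let $J\in[0,1)$ and $\theta:=(1-J)/4$. Fix a smooth even function $f:[-1,1]\to[-1,1]$, non-decreasing on $[0,1]$, with
\[
f(1-\theta)=-1,\qquad f(1-\theta/2)=0,\qquad f(1)=1,
\]
and define $F$ as in Theorem \ref{thm:jumps}.

\begin{lemma}\label{lem:trap}
Every real-valued strategy with jumps at most $J$ has a play on which, for all $n\ge2$,
\begin{equation}\label{eq:trap}
\phi_nr_n\ge0,\qquad\mu_nr_n+(1+|r_n|)\phi_nr_n\ge\theta^2.
\end{equation}
\end{lemma}

\begin{proof}
Keep $x_n$ constant. We take $y_n=\sigma_nt_n$ with $\sigma_n\in\{-1,1\}$ and $t_n\in[1-\theta,1]$. Set $\sigma_1:=1$. At stage $n\ge2$, the values $y_1,\dots,y_{n-2}$ and $\sigma_{n-1}$ are already fixed, and we choose $t_{n-1}$ and $\sigma_n$ so that \eqref{eq:trap} holds whatever $t_n$ turns out to be.

Let $h(t)$ be the prediction $\mu_n$ made when $y_{n-1}=\sigma_{n-1}t$. Choose $\sigma_n$ with $\sigma_nh(1-\theta/2)\le0$. Let $I$ be the closed half of $[1-\theta,1]$ on which $\sigma_nf\ge0$. One of its endpoints is $1-\theta/2$, and $\sigma_nf=1$ at the other.

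If $\sigma_nh(t)\in[\theta,1-2\theta]$ for some $t\in I$, set $t_{n-1}:=t$. Then $\sigma_n\mu_n\ge\theta$, $\sigma_nr_n\ge\theta$ and $\sigma_n\phi_n\ge0$, which gives \eqref{eq:trap}.

Otherwise $I$ is the disjoint union of its subsets $\{\sigma_nh<\theta\}$ and $\{\sigma_nh>1-2\theta\}$. As $1-3\theta>J$, both are open in $I$. The first is non-empty, so it is all of $I$. Let $t_{n-1}$ be the endpoint where $\sigma_nf=1$. Then $\phi_n=\sigma_n$ and $\sigma_nr_n\ge1-2\theta\ge1/2$. Hence $\phi_nr_n=|r_n|$ and $\mu_nr_n=y_nr_n-r_n^2\ge-r_n^2$, so the second expression in \eqref{eq:trap} is at least $|r_n|\ge\theta^2$.
\end{proof}

If $\mathbf{P}=[-1,1]$, then $|r_n|\le2$, and summing \eqref{eq:trap} gives
\[
3\Delta_N(F)-4\Delta_N(0)=2B_N+6\sum_{n=1}^N\phi_nr_n\ge2\theta^2(N-1)-4.
\]
Division by $7$ yields \eqref{eq:linear-defect}.

For Theorem \ref{thm:continuous}(a), take $J=0$ and let $\FFF$ be the span of $F$, with $\|F\|=1$. Write $\delta:=\Delta_N^*(\FFF)$ on the play of Lemma \ref{lem:trap}. For $n\le N$ we have $|\mu_nr_n|=|B_n-B_{n-1}|\le\delta$, so $r_n^2=y_nr_n-\mu_nr_n\le|r_n|+\delta$. Therefore $|r_n|\le1+\min(M,\sqrt\delta)$. Since $B_N-B_1\le\delta$ and $\sum\phi_nr_n\le\delta/2$, summing \eqref{eq:trap} gives
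\[
\delta\bigl(4+\min(M,\sqrt\delta)\bigr)\ge(N-1)/8.
\]
For $N\ge2$ this implies both $\delta\ge cN/M$ and $\delta\ge cN^{2/3}$.

\subsection*{Proof of the upper bounds in Theorems \ref{thm:jumps} and \ref{thm:continuous}}

Both constructions modify the quadratic potential of defensive forecasting \cite{VTS}. When $\max(|g|,-\beta)>0$, put $\pi(g,\beta):=g/\max(|g|,-\beta)\in[-1,1]$. Then
\begin{equation}\label{eq:defensive}
(g+\beta\pi)(y-\pi)\le0\quad\text{for all }y\in[-1,1].
\end{equation}
Indeed, if $-\beta>|g|$, the first factor vanishes. Otherwise $\pi$ is the sign of $g$ and the product is $(|g|+\beta)(\pi y-1)\le0$.

\emph{Jumps of size $1$.} Let $s\mapsto\kkk_s$ be any continuous map into the unit ball of a Hilbert space, and $g_n:=\langle A_{n-1},\kkk_{s_n}\rangle$. Predict $\mu_n:=0$ if $|g_n|\le1$ and $\mu_n:=\pi(g_n,B_{n-1})$ otherwise. On round $n$, the quantity $\|A_n\|^2+B_n^2$ increases by
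\begin{equation}\label{eq:increment}
2(g_n+B_{n-1}\mu_n)r_n+(\|\kkk_{s_n}\|^2+\mu_n^2)r_n^2.
\end{equation}
This is at most $3$ in the first case and, by \eqref{eq:defensive}, at most $8$ in the second. So $\|A_N\|^2+B_N^2\le8N$.

For fixed $s_{n-1}$, the number $g_n$ is continuous in $(y_{n-1},x_n)$. Every point thus has a neighbourhood on which $g_n>-1$, and hence $\mu_n\in[0,1]$, or one on which $g_n<1$, and hence $\mu_n\in[-1,0]$. The jumps are therefore at most $1$.

To get \eqref{eq:asymptotic} we use the same device as \cite{leading}, taken from \cite{SHS}. A continuous strategy with memory $k$ is determined by its restriction to the compact metric space of situations $s_n$, $n\le k+1$. So the continuous limited-memory strategies with values in $[-1,1]$ contain a uniformly dense sequence $F_1,F_2,\dots$. Take $\kkk_s:=(2^{-j}F_j(s))_{j\ge1}\in\ell_2$. Then $|\Delta_N(F_j)|\le2^{j+1}\|A_N\|+2|B_N|=o(N)$ for each $j$, while $|\Delta_N(F)-\Delta_N(F_j)|\le4N\sup|F-F_j|$. This completes the proof of Theorem \ref{thm:jumps}.

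\emph{Continuous strategies.} Starting from $A'_0:=0$ and $\beta_0:=-1$, define
\begin{align*}
\nu_n&:=\pi(\langle A'_{n-1},\kkk_{s_n}\rangle,\beta_{n-1}),&\rho_n&:=y_n-\nu_n,\\
A'_n&:=A'_{n-1}+\rho_n\kkk_{s_n},&\beta_n&:=\min(\beta_{n-1}+\nu_n\rho_n,-1).
\end{align*}
These quantities are continuous in the data because $\beta_n\le-1$. As $\beta_n^2\le(\beta_{n-1}+\nu_n\rho_n)^2+1$, the computation \eqref{eq:increment} gives $\|A'_n\|^2+\beta_n^2\le9n+1$. The amount discarded by the minimum, $u_n:=\beta_{n-1}+\nu_n\rho_n-\beta_n$, lies in $[0,1/4]$, since $\nu_n\rho_n\le1/4$. Put $u_0:=0$.

We cancel the discarded amounts by occasional large predictions. Fix a positive integer $L\le N$ and predict $\mu_n:=\nu_n+z_n$, where
\[
z_n:=(u_{n-L}+\dots+u_{n-1})^{1/2}\ \text{ if $L$ divides $n$},\qquad z_n:=0\ \text{ otherwise}.
\]
This strategy is continuous, $z_n\le\sqrt L/2$, and $\sum_{n\le N}z_n\le N/(2\sqrt L)$. Also
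\[
A_n=A'_n-\sum_{i\le n}z_i\kkk_{s_i},\qquad
B_n=\beta_n+1+\sum_{i\le n}(u_i-z_i^2)+\sum_{i\le n}z_i(\rho_i-\nu_i).
\]
The sum of $u_i-z_i^2$ reduces to at most $L$ of the terms $u_i$, and $|\rho_i-\nu_i|\le3$. Hence
\[
\Delta_N^*(\FFF)=O\bigl(\sqrt N+L+N/\sqrt L\bigr).
\]
For $M\ge2$ take $L:=\lfloor\min(M,N^{1/3})\rfloor^2$; then $|\mu_n|\le1+M/2\le M$. For $M<2$ it is enough to predict $0$. For the final defect take $L:=N$, so that $\sum_{i\le N}(u_i-z_i^2)=u_N\le1/4$ and $\Delta_N(\FFF)=O(\sqrt N)$.

\subsection*{Proof of Theorem \ref{thm:running}(a) and Corollary \ref{cor:spaces}}

We need a standard consequence of Bernstein's inequality $|p'(0)|\le D\max_{[-1,1]}|p|$ for real polynomials of degree at most $D$. If a multilinear polynomial $Q$ of degree at most $D$, with values in a Hilbert space, has norm at most $a$ on $\{-1,1\}^N$, then its homogeneous linear part has norm at most $Da$ there. To see this, note that $\|Q\|\le a$ on $[-1,1]^N$ by multilinearity, and take $p(t):=\langle u,Q(ty)\rangle$ for unit vectors $u$.

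\begin{lemma}\label{lem:degree}
Suppose $z_1,\dots,z_d\in\mathbf{X}$ and $F_1,\dots,F_d\in\FFF$ are such that $(F_i(z_j))$ is the identity matrix and $\sum_i\|F_i\|^2\le R^2$. Every strategy of degree at most $D$ has a play with
\[
\Delta_N^*(\FFF)\ge\frac1D\min\Bigl(\frac NR,\frac{\sqrt{dN}}8\Bigr).
\]
\end{lemma}

\begin{proof}
Let $x_n:=z_{j(n)}$, where $j(n)\equiv n\pmod d$, and let $2b$ be the maximum of $\Delta_N^*(\FFF)$ over $y\in\{-1,1\}^N$. Thus $\|A_n\|,|B_n|\le b$. Represent each $\mu_n$ as a multilinear polynomial of degree at most $D$, and let $\sum_{i<n}T_{ni}y_i$ be its linear part. For uniformly random $y$, Parseval's identity gives
\begin{equation}\label{eq:HS}
\|T\|_{\HS}^2\le\sum_n\E\mu_n^2=-\E B_N\le b.
\end{equation}
Similarly, for every $t<N$,
\[
\sum_{n>t}\bigl(\E[\mu_n\mid y_1,\dots,y_t]\bigr)^2\le-\E[B_N-B_t\mid y_1,\dots,y_t]\le2b.
\]
Take linear parts of this vector of conditional expectations and of $A_N$. For all $y\in\{-1,1\}^N$ we obtain
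\begin{equation}\label{eq:parts}
\sum_{n>t}\Bigl(\sum_{i\le t}T_{ni}y_i\Bigr)^2\le2D^2b,
\qquad
\Bigl\|\sum_n(y-Ty)_n\kkk_{x_n}\Bigr\|\le Db.
\end{equation}

Now change the distribution: let $y_n:=\sigma_{j(n)}$ for independent uniform signs $\sigma_1,\dots,\sigma_d$. The function $F:=\sum\sigma_jF_j$ satisfies $F(x_n)=y_n$ and $\E\|F\|\le R$. Pairing it with the second vector in \eqref{eq:parts} gives
\begin{equation}\label{eq:must-learn}
N-DbR\le\E\sum_{i<n}T_{ni}y_ny_i.
\end{equation}
Split the rounds into consecutive intervals of length $L:=\lceil2D\sqrt{dN}\rceil$, the last possibly shorter. We have $\E y_ny_i=1$ if $n\equiv i\pmod d$ and $\E y_ny_i=0$ otherwise. At most $N(L-1)/(2d)$ congruent pairs $i<n$ lie in a common interval. By \eqref{eq:HS}, such pairs contribute at most $\sqrt{bN(L-1)/(2d)}$ to \eqref{eq:must-learn}.

There are at most $N/L$ intervals after the first. For each of them, the pairs with $n$ in that interval and $i$ before it contribute at most $\sqrt L\cdot D\sqrt{2b}$, by \eqref{eq:parts}. Hence
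\[
N\le DbR+\sqrt{\frac{bN(L-1)}{2d}}+ND\sqrt{\frac{2b}L}
\le DbR+2\sqrt{\frac{DbN^{3/2}}{\sqrt d}}.
\]
One of the last two terms is at least $N/2$, which is the assertion.
\end{proof}

For $\ell_2$, take $d:=\lceil\sqrt N\rceil$ and $R:=\sqrt d$ to get Theorem \ref{thm:running}(a). If $\FFF$ is infinite-dimensional, then for every $d$ there are $d$ linearly independent vectors $\kkk_{z_j}$, and the lemma applies with some finite $R$. So $\liminf\delta_N/\sqrt N\ge\sqrt d/(8D)$ for every $d$. In the Sobolev space, take $d=l^k$ translates of a smooth bump rescaled to cubes of side $1/l$. Each has squared norm at most $C_{m,k}l^{2m-k}$, so we may take $R^2=C_{m,k}l^{2m}$. The choice $l:=\lceil N^{1/(2m+k)}\rceil$ proves the corollary.

\subsection*{Proof of Theorem \ref{thm:final}(a)}

Let $d:=\lceil(N/\ln N)^{2/3}\rceil$ and let $x_n$ run cyclically through $1,\dots,d$. The predictions form the vector $Ty$, where $T$ is a strictly lower triangular $N\times N$ matrix. Let $\delta$ be the maximum of $\|A_N\|+|B_N|$ over $y\in\{-1,1\}^N$. We assume
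\begin{equation}\label{eq:assumption}
\delta\le(d\ln N)/200
\end{equation}
and reach a contradiction for large $N$. As in \eqref{eq:HS}, $\|T\|_{\HS}^2\le\delta$.

\emph{Step 1: at some moment the strategy remembers many directions.} Let $V$ be the $N\times d$ matrix whose $n$th row is the $x_n$th coordinate vector. For $y=V\sigma$ with $\sigma\in\{-1,1\}^d$,
\[
\|y-Ty\|^2=\langle\sigma,A_N\rangle-B_N\le\delta\sqrt d\le N/100.
\]
Averaging over $\sigma$ gives $\|V-TV\|_{\HS}^2\le N/100$.

Put $m:=\lceil N^{1/6}\rceil$ and split the rounds into intervals of length between $md$ and $2md$. A subscript $I$ will denote the rows in the interval $I$. All singular values of $V_I$ lie in $[\sqrt m,\sqrt{2m}]$. Write $T=T'+T''$, where $T'$ is the block-diagonal part. Then $\|T'V\|_{\HS}^2\le2m\delta=o(N)$, so $\|V-T''V\|_{\HS}^2\le N/16$. Some interval $I$ therefore satisfies
\[
\|V_I-(T''V)_I\|_{\HS}^2\le|I|/16\le md/8.
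\]
This difference has at most $d/2$ singular values above $\sqrt m/2$. So there is a subspace $Z\subseteq\R^d$ of dimension at least $d/2$ on which $\|(T''V)_Iu\|\ge\frac12\sqrt m\|u\|$. In particular, $I$ is not the first interval.

Cut the rounds just before $I$ and write
\[
T=\begin{pmatrix}T_1&0\\H&T_2\end{pmatrix},\qquad
V=\begin{pmatrix}V_1\\V_2\end{pmatrix},\qquad
U:=\mathrm{Id}-2T_2.
\]
The matrix $(T''V)_I$ consists of rows of $HV_1$, so
\begin{equation}\label{eq:remember}
\|HV_1u\|\ge\tfrac12\sqrt m\,\|u\|\quad\text{for }u\in Z.
\end{equation}

\emph{Step 2: $U$ has many small singular values.} Since $B_N(y)=y^\top Ty-\|Ty\|^2$, all sign vectors $y=(y',y'')$ satisfy
\[
(y'')^\top U^\top Hy'=\tfrac12\bigl(B_N(y',y'')-B_N(y',-y'')\bigr)\le\delta.
\]
Hence $G:=U^\top HV_1$ satisfies $\|G\sigma\|_{\ell_1}\le\delta$ for all $\sigma\in\{-1,1\}^d$. By Khinchin's inequality, $\E|\langle g,\sigma\rangle|\ge\|g\|/2$, the Euclidean norms of the rows of $G$ sum to at most $2\delta$. By the triangle inequality for the trace norm, so do the singular values of $G$. At most $d/4$ of them exceed $8\delta/d$.

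Thus $\|Gu\|\le(8\delta/d)\|u\|$ on a subspace of $Z$ of dimension at least $d/4$. By \eqref{eq:remember}, its image under $HV_1$ has the same dimension, and every $z$ in that image satisfies
\[
\|U^\top z\|^2\le\frac{256\,\delta^2}{d^2m}\|z\|^2\le N^{-1/7}\|z\|^2.
\]
So at least $d/4$ of the eigenvalues $\lambda_i$ of $UU^\top$ are at most $N^{-1/7}$.

\emph{Step 3: the determinant.} The matrix $U$ is triangular with unit diagonal. Consequently $\sum\ln\lambda_i=0$ and $\sum(\lambda_i-1)=4\|T_2\|_{\HS}^2\le4\delta$. As $\lambda-1-\ln\lambda\ge0$ for all $\lambda>0$,
\[
4\delta\ge\sum_i(\lambda_i-1-\ln\lambda_i)\ge\frac d4\Bigl(\frac{\ln N}7-1\Bigr).
\]
For large $N$ this contradicts \eqref{eq:assumption}.

\subsection*{Proof of Theorems \ref{thm:running}(b) and \ref{thm:final}(b)}

We first reduce the dimension. The next lemma is the method of \cite{BGKL,KL}; we include the short proof of the form we need.

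\begin{lemma}\label{lem:pca}
Let $d$ and $N'$ be given. Vectors $\kkk_1,\dots,\kkk_{N'}$ in the unit ball of a Hilbert space can be mapped to vectors $\xi_1,\dots,\xi_{N'}$ in the unit ball of $\R^d$, with $\xi_n$ depending only on $\kkk_1,\dots,\kkk_n$, so that for all real $a_n$
\[
\Bigl\|\sum a_n\kkk_n\Bigr\|\le\Bigl\|\sum a_n\xi_n\Bigr\|+\sqrt{N'/d+1}\,\Bigl(\sum a_n^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\tau:=N'/d$. Maintain an orthonormal list $(u_i)$, initially empty, and a positive semidefinite operator $\Sigma$, initially $0$, that vanishes on the list and has norm at most $\tau$. On round $n$, let $\xi_n$ consist of the numbers $\langle\kkk_n,u_i\rangle$ padded with zeros, and let $\zeta_n$ be the component of $\kkk_n$ orthogonal to the list. Add $\zeta_n\otimes\zeta_n$ to $\Sigma$. Then delete from the spectral decomposition of $\Sigma$ every term $\lambda\,u\otimes u$ with $\lambda>\tau$, and append $u$ to the list.

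At all times, $\sum\zeta_n\otimes\zeta_n=\Sigma+\sum\lambda_iu_i\otimes u_i$ with $\lambda_i\in(\tau,\tau+1]$ and $\Sigma u_i=0$. This operator has trace at most $N'$, so the list has fewer than $d$ members. Its norm is at most $\tau+1$, so $\|\sum a_n\zeta_n\|^2\le(\tau+1)\sum a_n^2$. Finally, $\|\sum a_n(\kkk_n-\zeta_n)\|=\|\sum a_n\xi_n\|$.
\end{proof}

\emph{One step.} The strategy keeps a state $w_n\in\R^d$, with $w_0:=0$. On round $n$ it selects, using only $x_1,\dots,x_n$, a vector $v_n\in\R^d$ with $q_n:=\|v_n\|^2\le5/4$, and sets
\begin{equation}\label{eq:step}
\mu_n:=\frac{\langle v_n,w_{n-1}\rangle}{1+q_n/2},\qquad
w_n:=w_{n-1}+\Bigl(\frac{y_n}{1-q_n/2}-\mu_n\Bigr)v_n.
\end{equation}
Every such strategy is linear. Expanding the square gives
\begin{equation}\label{eq:energy}
\|w_n\|^2-\|w_{n-1}\|^2=2\mu_nr_n+\frac{q_ny_n^2}{(1-q_n/2)^2},
\end{equation}
and the last term lies in $[0,8q_n]$ however large $\mu_n$ is. Since $2\mu_nr_n\le y_n^2-r_n^2$,
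\begin{equation}\label{eq:growth}
\|w_n\|^2+r_n^2\le\|w_{n-1}\|^2+11.
\end{equation}
We also note that
\begin{equation}\label{eq:update}
w_n-w_{n-1}=(r_n+\epsilon_n)v_n\quad\text{with }|\epsilon_n|\le2q_n.
\end{equation}

\emph{Erasing the state.} When $y_n=0$, step \eqref{eq:step} applies to the state the matrix $\Gamma(v_n)$, where $\Gamma(v):=\mathrm{Id}-vv^\top/(1+\|v\|^2/2)$. By \eqref{eq:energy}, it reduces the squared norm by $2\mu_n^2$. For a unit vector $v$, it divides the component along $v$ by $3$.

A sweep through the coordinate vectors $e_1,\dots,e_d$ would thus shrink the state, but its large predictions would damage $A_n$ too much. We therefore keep learning during the sweep, which perturbs the vectors $e_j$. The next lemma shows that few directions escape the perturbed sweep.

\begin{lemma}\label{lem:sweep}
Let $v_j=e_j+p_j$ with $\|p_j\|^2\le\eta\le1/100$ for $j=1,\dots,d$, and let $W:=\Gamma(v_d)\cdots\Gamma(v_1)$. There are orthonormal $u_1,\dots,u_k\in\R^d$, with $k\le576\,\eta d$, such that $\|\Gamma(u_k)\cdots\Gamma(u_1)W\|\le1/2$.
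\end{lemma}

\begin{proof}
Let $W_j:=\Gamma(v_j)\cdots\Gamma(v_1)$, $W_0:=\mathrm{Id}$, and $l_j:=W_{j-1}^\top v_j/(1+q_j/2)$, where $q_j=\|v_j\|^2$. Then $\|W_j\|\le1$ and $W_j=\mathrm{Id}-\sum_{i\le j}v_il_i^\top$. Let $\Lambda$ be the matrix with rows $l_j^\top$, and $P$ the matrix with columns $p_j$. The predictions made from the state $w$ under zero observations form the vector $\Lambda w$, so \eqref{eq:energy} gives $\|\Lambda\|\le1$. Next,
\[
(1+q_j/2)\,l_j=e_j-\sum_{i<j}P_{ji}l_i+W_{j-1}^\top p_j,
\qquad
\Bigl|\frac1{1+q_j/2}-\frac23\Bigr|\le\frac{|q_j-1|}3\le\sqrt\eta.
\]
Hence $\|l_j-\frac23e_j\|\le2\sqrt\eta+(\sum_iP_{ji}^2)^{1/2}$. Since $\|P\|_{\HS}\le\sqrt{\eta d}$, it follows that $\|\Lambda-\frac23\mathrm{Id}\|_{\HS}\le3\sqrt{\eta d}$. From $W=\mathrm{Id}-\Lambda-P\Lambda$ we now get $\|W-\frac13\mathrm{Id}\|_{\HS}\le4\sqrt{\eta d}$.

So at most $576\,\eta d$ singular values of $W-\frac13\mathrm{Id}$ exceed $1/6$, and at most that many singular values of $W$ exceed $1/2$. Let the $u_i$ be the left singular vectors for the latter. Multiplying by the $\Gamma(u_i)$ divides these singular values by $3$ and leaves the others unchanged.
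\end{proof}

\emph{The strategy.} Fix positive integers $d,K,L$ with $L\ge100\,dK^2$, and put $\eta:=d/L$. Divide time into epochs of $N':=L+2dK\le2L$ rounds. In each epoch, apply Lemma \ref{lem:pca} afresh to the vectors $\kkk_{x_n}$ to obtain $\xi_n$. The state is carried over from one epoch to the next. On the first $L$ rounds of an epoch use $v_n:=\sqrt\eta\,\xi_n$. Then run $K$ cycles, each made of two sweeps of $d$ rounds.
\begin{itemize}
\item On the $j$th round of the first sweep, use $v_n:=e_j+\sqrt\eta\,\xi_n$.
\item In the second sweep, use the vectors $u_1,\dots,u_k$ that Lemma \ref{lem:sweep} assigns to the first sweep, followed by $d-k$ zero vectors.
\end{itemize}
These choices depend only on the side information. They satisfy $q_n\le1.21$, and $\sum q_n=O(dK)$ over an epoch.

\emph{Size of the state.} The state at the end of a cycle is the sum of two vectors: the result of running the cycle with zero observations, and the result of running it from the zero state. By Lemma \ref{lem:sweep} and \eqref{eq:growth}, a cycle therefore takes a state of norm $\omega$ to one of norm at most $\omega/2+\sqrt{22d}$.

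Suppose an epoch starts with norm at most $6\sqrt L$. After its first $L$ rounds and $i$ cycles, the norm is at most
\begin{equation}\label{eq:state}
2^{-i}(6+\sqrt{11})\sqrt L+10\sqrt d.
\end{equation}
For $i=K$ this is at most $6\sqrt L$, so by induction the supposition holds for every epoch. Now \eqref{eq:growth} shows that $\|w_n\|^2=O(L)$ at all times and that $\sum r_n^2=O(L)$ over each epoch. Let $R_i$ be the Euclidean norm of the vector of residuals $r_n$ in the $i$th cycle of an epoch. By \eqref{eq:growth} and \eqref{eq:state},
\begin{equation}\label{eq:cycles}
\sum_{i=1}^KR_i=O(\sqrt L+K\sqrt d)=O(\sqrt L).
\end{equation}

\emph{Growth of $A_n$.} Let $I$ be an initial segment of an epoch, $I_2$ the set of its rounds belonging to second sweeps, and $I_1:=I\setminus I_2$. Write $v_n=\sqrt\eta\,\xi_n+g_n$ on $I_1$ and $v_n=g_n$ on $I_2$. Summing \eqref{eq:update} gives
\[
\sqrt\eta\sum_{n\in I_1}(r_n+\epsilon_n)\xi_n=\sum_{n\in I}(w_n-w_{n-1})-\sum_{n\in I}(r_n+\epsilon_n)g_n.
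\]
The $g_n$ vanish outside the sweeps, and within a sweep the non-zero ones are orthonormal. A sweep of the $i$th cycle thus contributes at most $R_i+3\sqrt d$ to the norm of the last sum. By \eqref{eq:cycles}, the right-hand side has norm $O(\sqrt L)$. As $\sum|\epsilon_n|=O(dK)$,
\[
\Bigl\|\sum_{n\in I_1}r_n\xi_n\Bigr\|=O(L/\sqrt d+dK).
\]
In a second sweep, $|r_n|\le1$ on all but at most $576\,\eta d$ rounds. By the Cauchy--Schwarz inequality and \eqref{eq:cycles},
\[
\sum_{n\in I_2}|r_n|\le dK+24\sqrt{\eta d}\sum_iR_i=O(dK).
\]
Lemma \ref{lem:pca} now yields $\|\sum_{n\in I}r_n\kkk_{x_n}\|=O(L/\sqrt d+dK)$.

\emph{Choice of parameters.} The first $N$ rounds meet at most $N/L+1$ epochs. Adding up their contributions to $A_n$, and summing \eqref{eq:energy} to bound $B_n$, we obtain for all $n\le N$
\[
\Delta_n(\FFF)\le\|w_n\|^2+O\Bigl(\Bigl(\frac NL+1\Bigr)\Bigl(\frac L{\sqrt d}+dK\Bigr)\Bigr).
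\]
For Theorem \ref{thm:running}(b), take $K:=1$, $d:=\lceil N^{1/2}\rceil$ and $L:=100\lceil N^{3/4}\rceil$, and recall that $\|w_n\|^2=O(L)$.

For Theorem \ref{thm:final}(b), take $K:=\lceil\log_2N\rceil$, $d:=\lceil(N/K)^{2/3}\rceil$ and $L:=N-2dK$. For large $N$ we have $L\ge100\,dK^2$, and the play is exactly one epoch. By \eqref{eq:state}, $\|w_N\|^2=O(d)$, so $\Delta_N(\FFF)=O(N/\sqrt d+dK)=O(N^{2/3}\ln^{1/3}N)$.

\subsection*{Proof of Proposition \ref{prop:other}}

Subtracting a constant, assume $\psi(1/2)=0$. Put $\alpha:=\min(\psi(5/8),-\psi(3/8))>0$ and $\gamma:=1+\sup|\psi|/\alpha$. Reality chooses $y_n$ to attain the maximum in
\[
G(x_n,\mu_n):=\max_{y\in\{0,1\}}\bigl(\gamma\psi(x_n)+\psi(\mu_n)\bigr)(y-\mu_n)\ge0.
\]
Then $\sum_nG(x_n,\mu_n)=\gamma\Delta_N^\psi(F_1)-(\gamma+1)\Delta_N^\psi(F_0)$.

We claim that every continuous $h$ satisfies $G(x,h(x))\ge\alpha/8$ on some interval, of length at least $1/(4\kappa)$ if $h$ is $\kappa$-Lipschitz. By symmetry, assume $h(1/2)\le1/2$; we use $y=1$. If $h<7/8$ on $[5/8,1]$, that interval will do, because $\gamma\psi(x)+\psi(h(x))\ge\alpha$ there. Otherwise, on some subinterval of $[1/2,1]$, the function $h$ passes from $5/8$ to $7/8$ while staying between these values. That subinterval will do, because $\psi(x)\ge0$ and $\psi(h(x))\ge\alpha$ there.

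In (a) Reality picks $x_n$ in the interval for $h_n$. In (b) the point $x_n$ falls into it with conditional probability at least $1/(4\kappa)$. Both statements follow, with $c_\psi:=\alpha/(8(2\gamma+1))$.

\section{Conclusion}
\label{sec:conclusion}

Continuity and linearity cost a master strategy nothing in the worst-case rate, but they change the rate for a leading strategy and can rule one out altogether. Several cases remain open. We have shown the bound $N^{3/4}/D$ to be tight only for bounded $D$; in particular, we do not know whether degree about $N^{1/4}$ is enough for the defect $N^{1/2}$. Corollary \ref{cor:spaces} gives only lower bounds for individual spaces. Our linear strategies depend discontinuously on the side information, and requiring both properties at once may cost more.

Finally, Proposition \ref{prop:other} needs a bounded $\psi$, and so it does not cover the log loss with predictions in $(0,1)$. Under that loss Predictor can lose a great deal on a single round while keeping the residual bounded. The proof of Theorem \ref{thm:continuous} suggests that continuity may then be cheaper than it is for the quadratic loss.

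\end{document}
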